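# A short proof for the minimum route duration algorithm with multiple time windows

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple time windows; Route duration constraints; Route feasibility; Greedy algorithms

## Abstract

We give a short proof of a theorem of Tricoire, Romauch, Doerner and Hartl. Consider a fixed route with $n$ customers and $n+m$ time windows, where each customer's windows are disjoint and sorted. The theorem states that, after preprocessing, their enumeration of dominant solutions finds a schedule of minimum duration in $O((1+m)n)$ time. We derive termination, optimality and the time bound from one comparison lemma for greedy schedules. The enumeration must start from the earliest dominant solution, as the original text prescribes. The printed pseudocode leaves out the corresponding assignment, and we show that it is needed.

## 1. Introduction

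In this paper we revisit the timing of a route whose order of visits is already fixed. A sales representative, for example, may be able to see each customer during one of several time windows, and has to wait after arriving too early. The task is to choose the windows and the times of the visits so that the working day is as short as possible.

Tricoire et al. [8] met this task as a subproblem of the multi-period orienteering problem with multiple time windows. Their Theorem A.1 states that their Algorithm 4 solves it in $O((1+m)n)$ time. Their proof shows that no dominant solution finishing between two consecutive candidates can be shorter than both. It uses the optimality of initial route segments, an ordering of the dominant solutions, and the minimality of an intermediate solution. It then distinguishes three cases, the last of which is settled by splicing two solutions together.

We make two contributions:

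- We prove the same theorem, under the same assumptions of disjoint, sorted and preprocessed windows, without that machinery. Given any schedule, take the last candidate that finishes no later. Unless this candidate is free of waiting, it also starts no earlier, so it is at least as good.
- We settle two details. The time bound is shown to include the cost of finding the right window at each customer. We also show that the initialization must follow the text of [8], since a literal reading of the pseudocode can give a wrong answer.

The case of one window per customer was solved in linear time by Savelsbergh [7]. For several windows, later authors designed other procedures. Belhaiza et al. [1] use backward time slacks, and Larsen and Pacino [6] maintain sets of non-dominated labels. Hoogeboom et al. [4] give an exact algorithm suited to neighborhood evaluation, for which they report a lower complexity than for earlier methods. For the algorithm of [8] itself, we know of no earlier proof other than the original one.

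Our tools are familiar. Subtracting cumulative service times is a standard device in timing problems (see [9] for a survey of the area). Our lemma is an instance of the "greedy stays ahead" argument (cf. [5]). When every window is a single point, the problem is essentially that of finding a shortest passage of text containing given words in a given order. Such ordered searches were studied by Clarke et al. [3] and by Boldi and Vigna [2]. Comparing solutions by inclusion of the intervals they span, and scanning each list only forwards, are ideas found in that literature. What we add is their use in a direct analysis of the algorithm of [8]. The proof does not rely on any cited result.

Section 2 states the problem, and Section 3 contains the algorithm and the complete proof. Appendix A matches our notation to that of [8].

## 2. Model formulation

Customers $1,\dots,n$ are visited in this order. Customer $i$ has a service time $s_i$, which as in [8] includes travel time, and time windows $[a_i^k,b_i^k]$ indexed by a non-empty finite set $\Theta_i$. The departure times $\alpha_i$ must satisfy

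$$\alpha_i+s_{i+1}\le\alpha_{i+1}\quad(1\le i<n),\qquad \alpha_i\in\bigcup_{k\in\Theta_i}[a_i^k+s_i,\,b_i^k]\quad(1\le i\le n). \tag{1}$$

For each customer, the intervals in (1) are disjoint and are given in increasing order. The objective is to minimize the duration $\alpha_n-\alpha_1+s_1$. We write $m=\sum_i(|\Theta_i|-1)$, and count each arithmetic operation or comparison as one step.

A change of variables removes the service times. Put

$$\sigma_i=s_1+\dots+s_i,\qquad x_i=\alpha_i-\sigma_i,\qquad S_i=\bigcup_{k\in\Theta_i}[a_i^k+s_i-\sigma_i,\;b_i^k-\sigma_i].$$

From now on, the *windows* of $S_i$ are the non-empty intervals in this union. Constraints (1) become

$$x_1\le x_2\le\dots\le x_n,\qquad x_i\in S_i\quad(1\le i\le n). \tag{2}$$

A vector satisfying (2) is called a *schedule*. Its duration is $x_n-x_1+\sigma_n$, so we have to minimize the total waiting time

$$w(x)=x_n-x_1\ge 0.$$

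Inequalities between vectors are meant componentwise.

## 3. Route feasibility check

### 3.1. Preprocessing step

The theorem of [8] concerns preprocessed instances. The only property of these that we need is that they are *tight*, meaning that the sets $S_i$ are non-empty and

$$\min S_1\le\dots\le\min S_n,\qquad \max S_1\le\dots\le\max S_n. \tag{3}$$

This is no restriction, since any instance can be treated with two passes:

1. For $i=2,\dots,n$, delete from $S_i$ the points below $\min S_{i-1}$.
2. For $i=n-1,\dots,1$, delete from $S_i$ the points above $\max S_{i+1}$.

No schedule uses a deleted point. Hence, if some set is or becomes empty, there is no schedule and we stop. Otherwise the first pass orders the minima, and the second orders the maxima without changing any minimum. The passes take $O(n+m)$ time and do not increase the number of windows.

### 3.2. Definitions and properties

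We now assume that the instance is tight. The algorithm uses a single operation, which fixes the time of one customer and pulls the others towards it.

**Definition 3.1** (*pulled schedule*). For $c\in S_k$, let $P(k,c)$ be the schedule $x$ given by $x_k=c$ and

$$x_i=\max\{u\in S_i: u\le x_{i+1}\}\qquad(i=k-1,\dots,1), \tag{4}$$

$$x_i=\min\{u\in S_i: u\ge x_{i-1}\}\qquad(i=k+1,\dots,n). \tag{5}$$

These extrema exist: the sets are compact, and by (3) they contain $\min S_i$ and $\max S_i$, respectively.

**Lemma 3.2.** *Let $x=P(k,c)$ and let $y$ be any schedule.*

*(a) If $y_h\le x_h$ for some $h\le k$, then $y_i\le x_i$ for all $i\le h$.*

*(b) If $y_k\ge c$, then $y_i\ge x_i$ for all $i\ge k$.*

**Proof.** If $i<k$ and $y_{i+1}\le x_{i+1}$, then $y_i$ belongs to the set in (4), so $y_i\le x_i$. This gives (a) by induction. Part (b) follows from (5) in the same way. □

Algorithm 1 is Algorithm 4 of [8] in the present notation (see Appendix A). We call the successive values of $x$ the *candidates*. They are the dominant solutions enumerated in [8].

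**Algorithm 1.** Minimum route duration.

```
 1: z ← (min S_1, ..., min S_n)
 2: x ← P(n, z_n);  x* ← x
 3: while x_1 < x_n do
 4:    j ← the largest index with x_j < x_{j+1}
 5:    if x_j is in the last window of S_j then return x*
 6:    c ← the left end of the next window of S_j
 7:    z ← P(j, c)
 8:    x ← P(n, z_n)
 9:    if w(x) < w(x*) then x* ← x
10: end while
11: return x*
```

**Theorem 3.3** (Theorem A.1 of [8]). *On every tight instance with disjoint, sorted windows, Algorithm 1 returns a schedule of minimum duration in $O((1+m)n)$ time.*

**Proof.** After line 4 we have $x_j<x_{j+1}=x_n$, and by (4) the set $S_j$ has no point in $(x_j,x_n]$. So $x_j$ is the right end of its window, and we obtain:

> (∗) The algorithm passes line 5 exactly when $S_j$ has a point greater than $x_j$. In that case $c$ is the least such point, and $c>x_n$.

*Termination.* Consider an iteration that leads from a candidate $x$, through $z=P(j,c)$, to the next candidate $x'=P(n,z_n)$. For $i\ge j$ we have $x_i\le x_n<c\le z_i$. Lemma 3.2(a), applied to $z$ with $h=j$ and to $x'$ with $h=n$, now gives

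$$x\le z\le x'. \tag{6}$$

Thus no customer moves to an earlier window, while customer $j$ moves to a later one. There are therefore at most $m$ such iterations.

*Optimality.* Let $y$ be any schedule, and let $x$ be the last candidate with $x_n\le y_n$. It exists because the first candidate finishes at $\min S_n$. It suffices to show that $w(x)\le w(y)$. This is clear if $w(x)=0$, so assume otherwise and let $j$ be the index chosen for $x$ in line 4.

Suppose that $y_j>x_j$. By (∗), the algorithm continues with some $c\le y_j$. By Lemma 3.2(b), the next candidate then finishes at $z_n\le y_n$, contrary to the choice of $x$. Hence $y_j\le x_j$, and Lemma 3.2(a) gives $y_1\le x_1$. Therefore

$$w(x)=x_n-x_1\le y_n-y_1=w(y).$$

*Running time.* For each customer, keep a pointer to the window containing its most recently computed time. The pointers start at the first windows, and by (6) they never need to move back. To evaluate (4), advance the pointer while there is a next window opening at or before $x_{i+1}$, and take the smaller of $x_{i+1}$ and the current right end. To evaluate (5), advance it while the current window closes before $x_{i-1}$, and take the larger of $x_{i-1}$ and the current left end.

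There are at most $m$ advances in the whole run. All other work takes $O(n)$ time for each of the at most $m+1$ candidates. □

**Remark 3.4.** The route can be completed within a duration limit $\aleph$ if and only if some candidate has $w(x)+\sigma_n\le\aleph$. A feasibility check can therefore stop at the first such candidate. With one window per customer we have $m=0$, and the time is $O(n)$.

As an illustration, take $S_1=[0,1]\cup[6,7]$, $S_2=[2,3]\cup[7,9]$ and $S_3=[5,6]\cup[8,10]$.

1. The first candidate is $P(3,5)=(1,3,5)$, with waiting time 4.
2. Its last wait follows customer 2, whose next window opens at 7. This gives $z=(7,7,8)$ and the candidate $P(3,8)=(7,8,8)$, with waiting time 1.
3. The last wait now follows customer 1, who has no later window. The algorithm returns $(7,8,8)$.

## 4. Conclusion

We have proved the theorem of Tricoire et al. from one comparison lemma and the observation that the last wait in a candidate begins at the end of a window. The same two facts show that the candidates only move forwards, which bounds both their number and the total cost of locating windows.

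## Appendix A. Details on the original formulation

This appendix checks that Theorem 3.3 is the statement made in [8]. It is not used in the proof.

### A.1. Correspondence of the procedures

Our constraints (1) are constraints (17)–(19) of [8]. Constraint (18) is printed there with $s_i$ in place of $s_{i+1}$. We follow its verbal explanation and constraint (8) of that paper, both of which require $s_{i+1}$.

After the change of variables, the three procedures called by Algorithm 4 of [8] read as follows:

- *CalculateDominantSolution* keeps the finishing time $z_n$ and serves customers $n-1,\dots,1$ as late as possible. It returns $P(n,z_n)$.
- *LatestWaitingCustomer* returns $j+1$, with $j$ as in line 4, or zero if $x_1=x_n$.
- *SwitchTimeWindow* places customer $j$ at the start of its next window, the later customers as early as possible, and the earlier ones as late as possible. It returns $P(j,c)$.

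The two parts of the original loop condition are the tests in our lines 3 and 5.

The preprocessing of [8] removes more points than that of Section 3.1. Its forward pass also discards a time $v\in S_i$, $i<n$, in favor of a retained time $u\in S_i$ with $v<u\le\min S_{i+1}$. Replacing $v$ by $u$ in a schedule preserves (2) and does not increase $w$, so the optimal value is unchanged. The backward pass is described as the mirror image of the forward pass. Since Theorem 3.3 holds for every tight instance, it applies with or without these further deletions.

### A.2. Initialization

Section 4 of [8] starts the enumeration from the earliest dominant solution, as our line 2 does. The pseudocode of Algorithm 4, however, assigns this solution only to $\alpha^*$, and then looks for the last waiting customer of $\alpha$. One has to read it as updating $\alpha$ as well.

To see why, consider the tight instance

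$$S_1=\{0\}\cup\{2\},\qquad S_2=[0,2],\qquad S_3=S_4=[1,2].$$

The forward pass of [8] produces it from the same data with $S_3=[0,2]$, and the mirror-image backward pass leaves it unchanged.

Without the update, the first test is applied to $(0,0,1,1)$. Its last wait follows customer 2, who has only one window. The loop is skipped and the output is $P(4,1)=(0,1,1,1)$, with waiting time 1. With the update, the test is applied to $(0,1,1,1)$. Customer 1 then changes window, and the algorithm finds $(2,2,2,2)$, which has no waiting time.
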